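# Estimating the Missing Mass from Strong Mixing Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the minimax squared risk of estimating the stationary missing mass from one trajectory of length $n$, uniformly over the alphabet. We introduce a block Good–Turing estimator and analyze it through a covariance inequality in Hilbert space. For Markov chains with relaxation time $\tau$, the minimax risk has exact order $\min\{1,\tau/n\}$, with no mixing time and no logarithmic factor. For stationary sequences with strong mixing coefficients of order $j^{-\gamma}$, the i.i.d. rate $1/n$ is attainable if and only if $\gamma>1$. For coefficients of order $(\log j)^{-\theta}$, uniformly consistent estimation is possible when $\theta>1$ and impossible when $\theta<1$, although any rate of decay suffices for Markov chains and for $\beta$-mixing sequences.

**Index Terms.** Missing mass, Good–Turing estimation, strong mixing sequences, spectral gap, minimax rate.

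## I. Introduction

Language modeling, ecology and software testing all need the probability of the outcomes that have not yet been observed. If $X_1,\dots,X_n$ have common law $\pi$, this probability is the *missing mass*
$$M_n=\sum_x\pi(x)\,\mathbf 1\{x\notin\{X_1,\dots,X_n\}\}.$$
For independent samples, the fraction of observations whose symbol occurs once estimates $M_n$ with squared error $O(1/n)$ [1]–[3]. Sequential data raise three difficulties.

- *Large alphabets:* The number of symbols is unknown and may far exceed $n$. A guarantee should depend neither on it nor on $\min_x\pi(x)$.
- *Bursts:* A rare symbol may be repeated many times once it appears. Counting singletons then mistakes it for a common one.
- *Slow mixing in total variation:* On a large state space, correlations may decay quickly while the conditional law of the future stays nearly singular to $\pi$.

We ask how much dependence is compatible with the i.i.d. rate, and how much is compatible with estimating $M_n$ at all.

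### A. Challenges for analysis

The usual remedy for bursts is to hide a window around each test point and to couple that point with an independent copy. This meets two obstacles. First, the hidden data bias the estimate, so the window must be short. Second, coupling needs closeness in total variation. Neither a spectral gap nor strong mixing provides this uniformly over alphabets.

Lower bounds face a different obstacle. Two sequences must look alike for $n$ steps and have different missing masses, while every past event stays nearly independent of every future event.

### B. Related work

For i.i.d. samples the minimax risk has order $1/n$ [3], [4]; see [5] for more general data-dependent events. Lee and Böhme [6] used alternating inverse binomial weights to make the bias exponentially small. We use a truncated, block-level form of their weights.

Chandra, Thangaraj and Rajaraman [7] studied the risk in terms of the spectral gap $g$ of a Markov chain. For diagonalizable transition matrices of rank two, they proved a lower bound of order $1/(ng)$ and an upper bound of order $1/(ng^5)$. Pananjady, Muthukumar and Thangaraj [8] introduced the windowed Good–Turing estimator and bounded its risk by $t_{\rm mix}/n$, up to a logarithm, for general ergodic chains. The mixing time $t_{\rm mix}$ is unbounded over chains with a given gap. Nakul, Muthukumar and Pananjady [9] extended the windowed analysis to geometrically strong mixing sequences, with a window, and hence a loss, that is logarithmic in $n$.

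To our knowledge, the exact order under a spectral gap and the thresholds under slower mixing were not known.

### C. Contributions

- *Methodology:* We remove the bias of hidden data by an identity that holds on every sample path, so windows can have length of order $n/\log n$. We replace coupling by a Hilbert space factorization of the squared error.
- *Optimal rates:* We determine the order of the minimax risk for Markov chains in terms of the relaxation time. Under algebraic mixing, we find the exact range of exponents that permits the i.i.d. rate.
- *Impossibility:* We show that a known strong mixing rate need not permit uniformly consistent estimation. On the logarithmic scale the critical exponent is one.

Section II defines the estimator and Section III states the results. Section IV develops the tools, and Section V contains the proofs. Five lemmas are proved in the Appendix.

## II. Block Good–Turing Estimation for Strong Mixing Sequences

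### A. Strong mixing sequences

Let $(X_t)_{t\in\mathbb Z}$ be strictly stationary on a countable alphabet $\mathcal X$, with marginal law $\pi$.

**Definition 1.** For $j\ge1$, the strong mixing coefficient is
$$\alpha_j=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\sigma(X_t,t\le0),\ B\in\sigma(X_t,t\ge j)\}.$$

**Definition 2.** The relaxation time of a stationary Markov chain with kernel $\mathsf P$ is the least integer $t\ge1$ such that $\mathsf P^t$ has norm at most $1/e$ on the mean-zero functions in $L^2(\pi)$.

If the relaxation time is at most $\tau$, conditioning on $X_0$ and $X_j$ gives
$$\alpha_j\le\tfrac14e^{-\lfloor j/\tau\rfloor}\le e^{-j/\tau}.\tag{1}$$

*Example 1 (Reversible chains).* An absolute spectral gap $g$ gives relaxation time at most $\lceil1/g\rceil$. For lazy walks on bounded-degree expanders it is bounded, whereas $t_{\rm mix}$ grows with the graph.

*Example 2 (General chains).* Interpolation between $L^1(\pi)$ and $L^\infty(\pi)$ bounds the relaxation time by $5t_{\rm mix}$.

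*Example 3 (Hidden Markov models).* The observations inherit (1) from the hidden chain.

### B. The estimator

Fix an integer $r\ge1$, and put $K=2r+1$ and $m=\lfloor n/(3K)\rfloor$. If $m=0$, set $\widehat M_r=0$. Otherwise divide $\{1,\dots,n\}$ into consecutive blocks $B_1,\dots,B_K$ of length $\lfloor n/K\rfloor$ or $\lceil n/K\rceil$. Then
$$3m\le|B_k|\le6m,\qquad n\le6Km.$$

Let $T_k$ consist of positions $m+1,\dots,2m$ within $B_k$, and let $S_k=\{X_t:t\in B_k\}$. Write $N_k(x)=\#\{l\ne k:x\in S_l\}$. Define
$$\widehat M_r=\frac1{Km}\sum_{k=1}^K\sum_{t\in T_k}\varphi(N_k(X_t)),\qquad
\varphi(s)=\begin{cases}(-1)^s\binom{2r}{s}^{-1},&0\le s\le r,\\0,&s>r.\end{cases}\tag{2}$$
Note that $|\varphi(s)|\le2^{-s}$. The default order is $r_n=\lceil\frac12\log_2n\rceil$, which uses no information about the sequence.

## III. Main Results

### A. Setup and assumptions

For a class $\mathcal C$ of stationary sequences on $\{0,1,2,\dots\}$ and $n\ge2$, put
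$$\mathcal R_n(\mathcal C)=\inf_{\widehat M}\sup_{X\in\mathcal C}E(\widehat M-M_n)^2,$$
where $\widehat M$ ranges over all functions of $X_1,\dots,X_n$. We consider two classes.

- For an integer $\tau\ge1$, $\mathcal M(\tau)$ contains the Markov chains with relaxation time at most $\tau$.
- For a nonincreasing sequence $a=(a_j)$, $\mathcal A(a)$ contains the sequences with $\alpha_j\le a_j$ for all $j$.

Write $V_m=1+30\sum_{j\le m}\alpha_j$. The letters $c,C$ denote positive absolute constants. The letters $c',C'$ may also depend on the parameters of the mixing rate. No constant depends on $\pi$ or on the alphabet.

### B. Optimal rates for Markov chains

**Theorem 1.** For every stationary Markov chain and every $r$ with $m\ge1$,
$$E(\widehat M_r-M_n)^2\le C\Big(\frac{V_m}{n}+4^{-r}+r^2\alpha_m^{1/3}\Big).$$

Letting $r$ grow slowly gives uniform consistency over the Markov chains in $\mathcal A(a)$ whenever $a_j\to0$. Under a spectral gap the bound is optimal.

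**Corollary 1.** For all $n$ and $\tau$,
$$c\min\{1,\tau/n\}\le\mathcal R_n(\mathcal M(\tau))\le C\min\{1,\tau/n\}.$$
The lower bound holds already for reversible chains. The upper bound is attained by $\widehat M_r$ whenever $\frac12\log_2(n/\tau)\le r\le\sqrt{n/\tau}$.

Thus the order $1/(ng)$ of the lower bound in [7] is attained for reversible chains of any rank. By Example 2, the corollary also implies the bound of [8] without its logarithm. The default order $r_n$ is optimal simultaneously for all $\tau\le n/r_n^2$.

### C. Optimal rates for strong mixing sequences

We now drop the Markov property.

**Theorem 2.** Let $r=r_n$.

(i) If $\alpha_j\le e^{-j/\tau}$ for all $j$, where $1\le\tau\le cn/(\log n)^2$, then $E(\widehat M_r-M_n)^2\le C\tau/n$.

(ii) If $\alpha_j\le c_1j^{-\gamma}$ for all $j$, where $\gamma>1$, then with $\eta=\frac{\gamma-1}{4(\gamma+1)}$,
$$E(\widehat M_r-M_n)^2\le\frac{CV_\infty}{n}+C'n^{-1-\eta}.$$

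**Corollary 2.** Let $a_j=c_1j^{-\gamma}$ with $c_1,\gamma>0$. If $\gamma>1$, then $c/n\le\mathcal R_n(\mathcal A(a))\le C'/n$. If $\gamma\le1$, then $\mathcal R_n(\mathcal A(a))\ge c'(\log n)/n$ for $n\ge4$.

### D. The threshold for consistency

**Theorem 3.** For every stationary sequence, every $r$ with $m\ge1$ and every integer $v\ge4$,
$$E(\widehat M_r-M_n)^2\le C\Big(\frac{V_m}{n}+4^{-r}+r^2v^4\alpha_m+\frac1v+\sum_{i\ge0}\alpha_{2^iv}\Big).$$
If $\sum_ja_j/j<\infty$, then for $r=\lceil\sqrt{\log n}\rceil$ the risk tends to zero uniformly over $\mathcal A(a)$.

**Theorem 4.** Let $a_j=c_1(\log(ej))^{-\theta}$ with $c_1>0$ and $0<\theta<1$. Then
$$\liminf_{n\to\infty}\mathcal R_n(\mathcal A(a))\ge10^{-3}.$$

Theorem 3 covers $\theta>1$, so the critical exponent is one. There is no such threshold under $\beta$-mixing; see Remark 1. We do not decide the case $\theta=1$. For algebraic mixing with $\gamma\le1$, Theorem 3 gives a polynomial rate, but we do not determine the optimal one.

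## IV. Stepping Stones for Analysis

The upper bounds rest on the bounded case of an inequality of Dehling and Philipp [10, Lemma 2.2].

**Lemma 1.** Let $F,G$ take values in a separable Hilbert space, with $\|F\|\le b_1$ and $\|G\|\le b_2$. If $F$ is determined by $(X_t)_{t\le s}$ and $G$ by $(X_t)_{t\ge s+j}$, then
$$|E\langle F,G\rangle-\langle EF,EG\rangle|\le15\,b_1b_2\,\alpha_j.$$

Let $e_x$ be the unit vector at $x$, and put $z_I=\sum_{t\in I}(e_{X_t}-\pi)$. Let $I$ be an interval with $|I|\le m$, and let $g$ be a Hilbert-valued function with $\|g(x)\|\le1$. Expanding the square and applying Lemma 1 gives
$$E\Big\|\sum_xz_I(x)g(x)\Big\|^2\le|I|\,V_m.\tag{3}$$
This is the second-moment computation used for kernel regression in [11], [12].

Our test sets have data on both sides, so we need a version for three segments. Say that $G(u,t,w)$ *splits with constant* $b$ if
$$G(u,t,w)=\langle F_1(u),F_2(t,w)\rangle=\langle F_3(u,t),F_4(w)\rangle,$$
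where $\sup\|F_1\|\sup\|F_2\|\le b$ and $\sup\|F_3\|\sup\|F_4\|\le b$.

**Lemma 2.** Let $U,T,W$ be determined by the data before $B_k$, in $T_k$, and after $B_k$, respectively. Let $U^*,T^*,W^*$ be mutually independent copies. If $G$ splits with constant $b$, then
$$|EG(U,T,W)-EG(U^*,T^*,W^*)|\le30\,b\,\alpha_m.$$

**Proof.** Lemma 1 and the first representation allow us to replace $U$ by $U^*$. For each fixed value of $U^*$, Lemma 1 and the second representation separate $T$ from $W$. ∎

### A. Error decomposition

Let $p_k$ be the empirical law of $(X_t)_{t\in T_k}$, so that $p_k-\pi=z_{T_k}/m$.

**Proposition 1.** Let $w:\mathcal X\to(0,\infty)$ and $R,L\ge1$. Suppose that for each $k$ we have $p_k-\pi=\xi_k'+\xi_k''$, with both terms determined by $(X_t)_{t\in T_k}$, and that
$$\|\xi_k'\|_1\le2,\qquad\sum_x\frac{\xi_k'(x)^2}{w(x)}\le R,\qquad E\|\xi_k''\|_1^2\le h^2,\qquad P\Big(\sum_{x\in S_k}w(x)>L\Big)\le\delta.$$
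Then
$$E(\widehat M_r-M_n)^2\le C\Big(\frac{V_m}n+4^{-r}+h^2+K\delta+K^2RL\alpha_m\Big).$$

**Proof.** *Step 1: a pathwise identity.* If $x$ occurs in no block, then $K^{-1}\sum_k\varphi(N_k(x))=1$. If it occurs in exactly $s\ge1$ blocks, this average equals
$$\frac{s\varphi(s-1)+(K-s)\varphi(s)}K.$$
Since $s\binom{2r}s=(K-s)\binom{2r}{s-1}$, this vanishes unless $s=r+1$. In that case its modulus is at most $2^{-r}$. Hence
$$|\widehat M_r-M_n-Z|\le2^{-r},\qquad Z=\frac1K\sum_k\sum_x(p_k(x)-\pi(x))\varphi(N_k(x)).\tag{4}$$

*Step 2: truncation.* Let $S_k'=S_k$ if the $w$-weight of $S_k$ is at most $L$, and $S_k'=\varnothing$ otherwise. Put $\xi_k=\xi_k'-E\xi_k'$. Then $\|\xi_k\|_1\le4$, $\sum_x\xi_k(x)^2/w(x)\le4R$, and
$$p_k-\pi=\xi_k+\xi_k''-E\xi_k''.\tag{5}$$
For $J\subseteq\{1,\dots,K\}$, let $f_J(x)=\varphi(\#\{j\notin J:x\in S_j'\})-1$. For $l\ne k$, define
$$Y_k=\sum_x\xi_k(x)f_{\{k\}}(x),\qquad Y_{kl}=\sum_x\xi_k(x)f_{\{k,l\}}(x),\qquad Z'=\frac1K\sum_kY_k.$$
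Subtracting one from $\varphi$ does not change $Z$. With probability at least $1-K\delta$, we have $S_k'=S_k$ for all $k$. Also $|f_J|\le2$ and $|Z-Z'|\le10$ always. Therefore (5) gives
$$E(Z-Z')^2\le16h^2+100K\delta.\tag{6}$$

*Step 3: factorization.* Divide the variables $S_j',\xi_j$ into any two groups, and let $Y$ be $Y_k$ or $Y_{kl}$. Write the count inside $\varphi$ as $i(x)+i'(x)$, where $i(x)$ comes from the group containing $\xi_k$ and $i'(x)$ from the other group. Then
$$Y=\sum_x\xi_k(x)\big(\varphi(i(x))-1\big)+\sum_x\sum_{s=1}^K\frac{\xi_k(x)\big(\varphi(i(x)+s)-\varphi(i(x))\big)}{\sqrt{w(x)}}\cdot\sqrt{w(x)}\,\mathbf 1\{i'(x)=s\}.$$
This is the inner product of one vector from each group. Their squared norms are at most $64+16KR$ and $1+KL$.

Taking tensor products shows that any product of two such variables $Y$ splits with constant $CK^2RL$. Suppose that the product does not involve $S_j'$. By Lemma 2, we may then make $\xi_j$ independent of all the other variables, changing the expectation by at most
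$$\Delta=CK^2RL\alpha_m.$$

*Step 4: the second moment.* As in leave-one-out analysis [13], put $D_{kl}=Y_k-Y_{kl}$ and write
$$Y_kY_l=D_{kl}D_{lk}+Y_{kl}Y_l+Y_kY_{lk}-Y_{kl}Y_{lk}.$$
For each of the last three products there is $j\in\{k,l\}$ such that the product is linear in $\xi_j$ and does not involve $S_j'$. Since $E\xi_j=0$, each has expectation at most $\Delta$ in modulus. Thus
$$K^2E(Z')^2\le\sum_kE\Big[Y_k^2+\sum_{l\ne k}D_{kl}^2\Big]+3K^2\Delta.$$

The bracket is a signed sum of at most $4K$ products, none involving $S_k'$. It equals $\|\sum_x\xi_k(x)g(x)\|^2$, where
$$g(x)=\Big(f_{\{k\}}(x),\ \big(f_{\{k\}}(x)-f_{\{k,l\}}(x)\big)_{l\ne k}\Big).$$
If $x$ lies in $s$ of the sets $S_l'$ with $l\ne k$, then $\|g(x)\|^2\le4+9s4^{-s}\le7$. When $\xi_k$ is independent of $g$, (3) and (5) bound the expectation of the bracket by $14(V_m/m+h^2)$. Step 3 now gives
$$E(Z')^2\le\frac{14}K\Big(\frac{V_m}m+h^2\Big)+7\Delta.$$
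Combine this with (4), (6) and $n\le6Km$. ∎

**Remark 1.** Under $\beta$-mixing, the law of the three segments in Lemma 2 is within $2\beta_m$ of a product law in total variation. Then (3) and (4) bound the risk by $C(V_m/m+\beta_m+4^{-r})$. So every $\beta$-mixing rate gives uniform consistency.

### B. Truncation of the empirical measure

For $u>0$ and $z\in\ell^1(\mathcal X)$, define
$$\Psi_u(z)=\sum_x\Big(\sqrt{u^2+z(x)^2}-u\Big).$$
This function is even, convex and $1$-Lipschitz in $\ell^1$. Let $z^{\le u}$ keep the coordinates of modulus at most $u$, and put $z^{>u}=z-z^{\le u}$. Coordinatewise comparison gives
$$\Psi_u(z)\le\min\{\|z\|_1,\|z\|_2^2/u\},\qquad\|z^{\le u}\|_2^2\le3u\Psi_u(z),\qquad\|z^{>u}\|_1\le3\Psi_u(z).\tag{7}$$

The map $s\mapsto\sqrt{u^2+s}-u$ is a Bernstein function. By Schoenberg's theorems [14, Ch. 3], there are Hilbert-valued maps $H$ and $H_\lambda$, $\lambda\ge0$, with $H(0)=0$ and
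$$\Psi_u(z-z')=\|H(z)-H(z')\|^2,\qquad e^{-\lambda\Psi_u(z-z')}=\langle H_\lambda(z),H_\lambda(z')\rangle.\tag{8}$$
In particular, $\sqrt{\Psi_u}$ is subadditive.

The next two lemmas concern an interval $T$ of length $m$. The first is an analogue of the Fuk–Nagaev inequality for real sums [15].

**Lemma 3.** For $\eta>0$, an integer $1\le\ell\le m$ and $u=mV_m/\ell$,
$$P\big(\Psi_u(z_T)>m^\eta\ell\big)\le C_\eta\Big(\frac m\ell\alpha_\ell+m^{-2}\Big),$$
where $C_\eta$ depends only on $\eta$.

**Lemma 4.** For an integer $v\ge4$ and $u=v^4$,
$$E\Psi_u(z_T)\le Cm\Big(\frac1v+\sum_{i\ge0}\alpha_{2^iv}\Big).$$

### C. Poisson clusters with small mixing coefficients

A cut of $\mathbb Z$ into two half-lines divides a finite set $A$ into a past $A^-$ and a future $A^+$. Call a measure $\Lambda$ on finite sets *$\rho$-thin* if, for every cut and all square-integrable $f,g$ with $f(\varnothing)=g(\varnothing)=0$,
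$$\Big|\int f(A^-)g(A^+)\,d\Lambda\Big|\le\rho\,\|f(A^-)\|_{L^2(\Lambda)}\|g(A^+)\|_{L^2(\Lambda)}.$$
Shifts and multiples of $\rho$-thin measures are $\rho$-thin. By Cauchy–Schwarz, so are sums.

**Lemma 5.** Consider finitely many independent Poisson collections of sets with $\rho$-thin intensities, where $\rho\le1$. Let $F$ be a function of the nonempty pasts in these collections, and $G$ a function of the nonempty futures, both square-integrable. Then $|\mathrm{Cov}(F,G)|\le\rho\sqrt{\mathrm{Var}F\,\mathrm{Var}G}$.

We need thin measures that favor large sets. Explore the binary tree of dyadic subintervals of $\{0,\dots,2^J-1\}$ from its root. Independently at each reached internal node, pass to both children with probability $\varepsilon$, and otherwise to one uniformly chosen child. Let $\mathcal T$ be the set of reached leaves. Then $E|\mathcal T|=(1+\varepsilon)^J$.

**Lemma 6.** If $\varepsilon\le1/2$, the law of $\mathcal T$ is $120\varepsilon$-thin for every $J$.

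We also need to hide a prescribed pattern among its own fragments. Fix an integer $N\ge1$ and put $\kappa=\log_2(N/\varepsilon)$. Let $\mathbf t=(t_1,\dots,t_q)$ be a nondecreasing sequence of integers. Enlarge $\{t_1,\dots,t_q\}$ by adding, independently for each $i$, a Poisson$(\varepsilon^2/N)$ number of independent copies of $t_i+\mathcal T$. Denote the law of the resulting set by $Q_{\mathbf t}$. For $q\le N$, define the *decoy measure*
$$D_{\mathbf t}=\sum_{1\le i\le i'\le q}\Big(\frac N{i'-i+1}\Big)^\kappa\delta_{\{t_i,\dots,t_{i'}\}}.$$

**Lemma 7.** Let $\varepsilon\le1/123$ and $q\le N$. Then $D_{\mathbf t}$ and $Q_{\mathbf t}+D_{\mathbf t}$ are $123\varepsilon$-thin. If $q=1$, so is $Q_{\mathbf t}$.

## V. Proofs

**Proof of Theorem 1.** Take $w(x)=m^{-1}\sum_{s=0}^{m-1}\mathsf P^s(x,x)$. Then $Ep_k(x)^2\le2\pi(x)w(x)$, so
$$E\sum_x\frac{(p_k(x)-\pi(x))^2}{w(x)}\le2.$$
Let $\xi_k'=p_k-\pi$ when this sum is at most $R$, and $\xi_k'=0$ otherwise. Markov's inequality allows $h^2=8/R$.

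Starting at the first visit to $x$ in $B_k$, the chain makes $mw(x)$ visits to $x$ on average in $m$ steps. These visits lie in a fixed interval of length at most $7m$. Hence
$$P(x\in S_k)\,mw(x)\le7m\pi(x).$$
The expected weight of $S_k$ is therefore at most $7$, and we may take $\delta=7/L$. Apply Proposition 1 with $R=L=\alpha_m^{-1/3}$, or let $R=L\to\infty$ if $\alpha_m=0$. ∎

**Proof of Corollary 1.** Put $y=n/\tau$. For $y<81$ the upper bound is trivial. For $y\ge81$ the stated range contains an integer, and every $r$ in it satisfies $m\ge1$ and $m/\tau\ge\sqrt y/18$. By (1), $V_m\le31\tau$. Theorem 1 bounds the risk by $C(1/y+ye^{-\sqrt y/54})\le C/y$.

The lower bound uses a two-point argument, which we also need for Corollary 2. Consider two sequences on $\{0,\dots,k\}$, indexed by $s=0,1$, with $\theta_s=1-\pi_s(0)\le1/10$. Put $d=|\theta_1-\theta_0|$. Assume that $k\ge4n/d$, that nonzero symbols have probability at most $1/k$, and that the sample laws are within $1/2$ in total variation.

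For any estimator there is an $s$ with $P_s(|\widehat M-\theta_s|\ge d/2)\ge1/4$. On the event $X_1=0$, which has probability at least $0.9$, we have $|M_n-\theta_s|\le n/k\le d/4$. Thus
$$\max_sE_s(\widehat M-M_n)^2\ge0.15\,d^2/16.\tag{9}$$

Now let the chain stay in place with probability $1-1/\tau$, and otherwise redraw from $(1-\theta_s)\delta_0+\theta_s\mathrm{Unif}\{1,\dots,k\}$. It is reversible and belongs to $\mathcal M(\tau)$. Take $\theta_0=1/20$ and $\theta_1=\theta_0+d$, with $d=\frac1{20}\min\{1,\tau/n\}^{1/2}$. Revealing the redraw times bounds the Kullback–Leibler divergence by $22(1+n/\tau)d^2\le0.11$. Pinsker's inequality and (9) complete the proof. ∎

**Proof of Theorem 2.** Take $w\equiv1/m$, $L=6$ and $\delta=0$.

(i) Let $\xi_k'=p_k-\pi$, $R=2m$ and $h=0$. If $c$ is small enough, then $m/\tau\ge3\log n$, so $K^2m\alpha_m\le C/n$. Proposition 1 and $V_m\le31\tau$ give the claim.

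(ii) By enlarging $C'$, we may assume $m\ge1$. Put
$$\ell_i=2^i\lceil m^{1/(1+\gamma)}\rceil,\qquad u_i=mV_m/\ell_i.$$
Let $i_*$ be the least $i\ge0$ with $\Psi_{u_i}(z_{T_k})\le2m^\eta\ell_i$. By (7), this condition holds whenever $\ell_i\ge m$. Set $\xi_k'=z_{T_k}^{\le u_{i_*}}/m$. Again by (7), we may take $R=6m^\eta V_m$, and $\|\xi_k''\|_1\le6m^{\eta-1}\ell_{i_*}$. Lemma 3 gives
$$E\ell_{i_*}^2\le\ell_0^2+C_\eta\sum_{i:\,\ell_i<m}4\ell_i^2\Big(\frac m{\ell_i}\alpha_{\ell_i}+m^{-2}\Big)\le C'm^{2/(1+\gamma)}.$$
Since $2\gamma/(1+\gamma)=1+4\eta$, we may take $h^2=C'm^{-1-2\eta}$. Also $R\alpha_m\le C'm^{\eta-\gamma}\le C'm^{-1-2\eta}$. The result follows from Proposition 1, because $m\ge n/(6K)$ and $K\le C\log n$. ∎

**Proof of Corollary 2.** For $\gamma>1$, combine Theorem 2 with the lower bound construction above for $\tau=1$, which is i.i.d. For $\gamma\le1$, it suffices to treat the smallest class, $\gamma=1$.

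Put $I=\lfloor\frac12\log_2n\rfloor$, $b=(nI)^{-1/2}$ and $c_0=\min\{c_1/12,1/20\}$. In model $s\in\{0,1\}$, for each $1\le i\le I$, start at every integer an independent Poisson number of intervals of length $2^i$, with mean $c_04^{-i}(1+sb2^i)$. Note that $b2^i\le1$. Label the intervals independently and uniformly from $\{1,\dots,k\}$. Let $X_t$ be the largest label covering $t$, or $0$ if there is none.

The mean number of intervals containing both $0$ and $j$ is at most $\sum_{2^i>j}2c_02^{-i}\le4c_0/j$. Deleting them makes $(X_t)_{t\le0}$ and $(X_t)_{t\ge j}$ independent. Hence $\alpha_j\le12c_0/j\le a_j$.

The mean number of intervals covering a given time is at most $1/10$, and it differs between the models by $c_0bI$. So $\theta_s\le1/10$ and $|\theta_1-\theta_0|\ge0.9\,c_0\sqrt{I/n}$. At most $2n$ starting points of each length affect the sample. The Kullback–Leibler divergence is therefore at most
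$$\sum_{i=1}^I2nc_04^{-i}(b2^i)^2=2c_0\le1/10.$$
Apply (9) with $k$ large. ∎

**Proof of Theorem 3.** Take $w\equiv1/m$, $L=6$, $\delta=0$, $u=v^4$ and $\xi_k'=z_{T_k}^{\le u}/m$. Since $\|z_{T_k}\|_1\le2m$, we may take $R=2u$. By (7), we may take $h^2=6E\Psi_u(z_{T_k})/m$. Lemma 4 and Proposition 1 give the inequality.

If $\sum_j a_j/j<\infty$, monotonicity gives $a_m\log m\to0$ and $\sum_ia_{2^i}<\infty$. Hence $r^2a_m\to0$ for the stated $r$. Let first $n\to\infty$ and then $v\to\infty$. ∎

**Proof of Theorem 4.** A sample of length $n$ cannot reveal whether symbols are renamed after long absences. We use this to build two models with different missing masses, and add decoys to keep both of them mixing. Take $n$ large, and apply Section IV-C with
$$\varepsilon=a_{n^2}/31,\qquad J=\lfloor\log_2n\rfloor,\qquad N=\lceil(\log n)^2\rceil.$$
Let $\mu$ be the mean size of a set with law $Q_{(0)}$, and put $\nu=n/\mu$. We have
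$$\frac{\varepsilon^2}{2N}(1+\varepsilon)^J\le\mu\le1+(1+\varepsilon)^J.$$
Thus $\log\mu$ has order $(\log n)^{1-\theta}$, while $\log N^{\kappa+3}=O((\log\log n)^2)$. Consequently
$$\nu\to\infty,\qquad N^{\kappa+3}/\mu\to0.\tag{10}$$

*Step 1: orbits and runs.* Place an independent Poisson$(1/n)$ number of *anchors* at each integer. For each anchor at $t$, draw an independent set with law $Q_{(t)}$. Call the union of these sets an *orbit*. Divide the anchors into *runs* by cutting between successive anchors at distance at least $2n$. Only anchors in $[2-n,n+1]$ can affect $[1,n]$, and they all belong to one run.

This run has more than $N$ anchors with probability at most $Ce^{-cN}$. To see this, tile $\mathbb Z$ by translates of $[2-n,n+1]$. Each tile is empty independently with probability $e^{-2}$, and an empty tile ends a run. Outside probability $Ce^{-cN}$, there is an empty tile within $\lfloor N/10\rfloor$ tiles on each side, and the central $2\lfloor N/10\rfloor+1$ tiles contain at most $N$ anchors.

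For a sequence $\mathbf t$ of length at most $N$, let $\Gamma(\mathbf t)=\nu P(\mathbf t\text{ is a run})$. Define the shift-invariant measures
$$Q=\sum_{\mathbf t}\Gamma(\mathbf t)Q_{\mathbf t},\qquad D=\sum_{\mathbf t}\Gamma(\mathbf t)D_{\mathbf t}.$$
Runs starting at a given time have total $\Gamma$-mass at most $\nu/n=1/\mu$. An orbit contains a given time with probability $1-e^{-1/\nu}$. By shift invariance and (10),
$$D\{A:1\in A\}\le N^{\kappa+3}/\mu\to0,\qquad Q\{A:1\in A\}=\nu(1-e^{-1/\nu})-O(\nu e^{-cN})\to1.\tag{11}$$

*Step 2: two models.* Give each label $x\in\{1,\dots,n^3\}$ an independent Poisson collection of sets. Put $X_t=x$ if $x$ is the only label with a set containing $t$. If there is no such label, put $X_t=0$.

- In Model 1, every label has intensity $(Q+D)/n^3$.
- In Model 0, first draw a list of Poisson$(\nu)$ many independent uniform labels. Every label has intensity $D/n^3$, plus $n^{-1}\sum_{t\in\mathbb Z}Q_{(t)}$ for each of its appearances on the list. Each entry of the list thus contributes one orbit.

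Model 1 is stationary, and so is Model 0 for each fixed list. By Lemma 7, all intensities are $123\varepsilon$-thin. Lemma 5 applied to indicators gives $\alpha_1\le123\varepsilon/4\le a_{n^2}$. All sets have diameter at most $2nN+n\le n^2$, so $\alpha_j=0$ for $j>n^2$. All these sequences therefore belong to $\mathcal A(a)$.

*Step 3: the samples are indistinguishable.* Average Model 0 over the list. The nonempty intersections of its orbits with $[1,n]$ form a Poisson collection with independent uniform labels. At most one run of each orbit affects $[1,n]$. Hence the intensity of this collection equals the one induced by $Q$, plus the contribution of runs longer than $N$. That contribution has mass at most $C\nu e^{-cN}=o(1)$. The decoys have the same law in both models. So the two sample laws are within $o(1)$ in total variation.

*Step 4: the missing masses differ.* Let $\lambda_x$ be the mean number of sets with label $x$ that contain a given time, and put $\lambda=\sum_x\lambda_x$. Then
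$$\pi(x)=e^{-\lambda}(e^{\lambda_x}-1)\qquad(x\ne0).$$
With probability tending to one, the list consists of $(1+o(1))\nu$ distinct labels. For such lists, and also in Model 1, (11) gives $\lambda\to1$ and $\max_x\lambda_x\to0$. Hence $\pi(0)\to1-e^{-1}$. By Step 3, the expected contribution of the symbol $0$ to the seen mass $1-M_n$ is the same in both models, up to $o(1)$.

In Model 1, the observed nonzero symbols have total mass $O(n^{-2})$. In Model 0, each listed label has mass $(e^{-1}+o(1))/\nu$. It has an anchor in $[1,n]$ with probability $1-e^{-1}$. At its first such anchor, no other label is present with conditional probability at least $e^{-\lambda}$. Therefore
$$E_1M_n-E_0M_n\ge e^{-2}(1-e^{-1})-o(1)\ge0.085-o(1).$$

We may assume that an estimator takes values in $[0,1]$. By Step 3, its two expectations differ by $o(1)$. Its bias is then at least $0.042-o(1)$ in one model, and its risk is at least the square of this bias. The risk in Model 0 is an average of risks over $\mathcal A(a)$, so the theorem follows. ∎

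## Appendix: Proof of Lemmas 3–7

**Proof of Lemma 3.** Write $\Psi=\Psi_u$, and assume $m\ge2$. Cut $T$ into at most $2m/\ell$ intervals of length $\ell$, the last possibly shorter. Let $W$ be the sum of $z_I$ over the odd intervals, or over the even ones. Let $W^*$ be the corresponding sum of independent copies.

For fixed $y$, (8) gives
$$e^{-\lambda\Psi(y+z+z')}=\langle H_\lambda(y+z),H_\lambda(-z')\rangle,$$
an inner product of unit vectors. Replace the summands one at a time, starting from the last, and apply Lemma 1. This yields
$$|Ee^{-\lambda\Psi(W)}-Ee^{-\lambda\Psi(W^*)}|\le30(m/\ell)\alpha_\ell\qquad(\lambda\ge0).\tag{12}$$

We bound $W^*$ by Hoffmann-Jørgensen's stopping argument [16]. From any starting index, $\Psi$ of the subsequent partial sums is a nonnegative submartingale. By (3) with $g(x)=e_x$ and by (7), its final mean is at most $mV_m/u=\ell$. By Doob's inequality, it exceeds $4\ell$ with probability at most $1/4$.

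Restart the sum after each exceedance. Each summand has $\Psi\le2\ell$, and $\sqrt\Psi$ is subadditive. If fewer than $q$ exceedances occur, then $\sqrt{\Psi(W^*)}\le q(2+\sqrt2)\sqrt\ell$. For $q=\lceil\log_2m\rceil$ we obtain
$$P(\Psi(W^*)>16q^2\ell)\le4^{-q}\le m^{-2}.$$

Put $s=m^\eta\ell/4$, $p=\lceil3/\eta\rceil$ and $G(z)=(1-e^{-\Psi(z)/s})^p$. Then
$$EG(W^*)\le m^{-2}+(64q^2m^{-\eta})^p\le C_\eta m^{-2}.$$
Expanding the power and using (12) gives
$$P(\Psi(W)>s)\le2^pEG(W)\le C_\eta\big(m^{-2}+(m/\ell)\alpha_\ell\big).$$
If the odd and even sums both have $\Psi\le s$, then $\Psi(z_T)\le4s$. ∎

**Proof of Lemma 4.** We use a doubling argument of the kind applied to variances in [17]. Let $X'$ be an independent copy of $X$. The pair $(X,X')$ has mixing coefficients at most $2\alpha_j$ [18, Theorem 5.1]. Write $\Psi=\Psi_u$ and
$$\sigma(\ell)=\frac1\ell E\Psi\Big(\sum_{t=1}^\ell(e_{X_t}-e_{X_t'})\Big).$$
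Jensen's inequality gives $E\Psi(z_T)\le m\sigma(m)$. For $\ell\le v^2$, (7) gives $\sigma(\ell)\le4\ell/u\le4/v^2$.

For $\ell>v^2$, put $j=\lceil\sqrt\ell\rceil$ and $\ell'=\lfloor(\ell-j)/2\rfloor$. Let $A$ and $B$ be the sums over the first and the last $\ell'$ indices. Removing the middle indices changes $\Psi$ by at most $2(j+1)\le3\sqrt\ell$. The vectors $H(A)$ and $H(-B)$ have squared norm at most $\ell$. For independent copies $A^*,B^*$, (8) and Lemma 1 give
$$E\Psi(A+B)\le E\Psi(A^*+B^*)+60\ell\alpha_j.$$

The map $s\mapsto\sqrt{u^2+s}-u$ is concave and subadditive, so
$$\Psi(z+z')+\Psi(z-z')\le2\Psi(z)+2\Psi(z').$$
Since $B^*$ is symmetric,$$E\Psi(A^*+B^*)\le E\Psi(A)+E\Psi(B)\le\ell\sigma(\ell').$$
Hence $\sigma(\ell)\le\sigma(\ell')+3/\sqrt\ell+60\alpha_{\lceil\sqrt\ell\rceil}$.

Iterate from $\ell=m$ until the length is at most $v^2$. In increasing order, the lengths above $v^2$ are at least $2^iv^2$ for $i=0,1,\dots$. Summing the increments proves the lemma. ∎

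**Proof of Lemma 5.** Regard the collections as one Poisson process of labeled sets, with intensity $\Lambda$. Let $\mathcal H^-$ and $\mathcal H^+$ be the subspaces of $L^2(\Lambda)$ of functions that depend only on the label and on $A^-$, respectively $A^+$, and vanish when that part is empty. By thinness, their orthogonal projections satisfy $\|\Pi^-\Pi^+\|\le\rho$.

The Fock space identity [19, Theorem 1.1] states that
$$\mathrm{Cov}(F,G)=\sum_{q\ge1}\frac1{q!}\langle E\nabla^qF,E\nabla^qG\rangle_{L^2(\Lambda^q)},$$
where $\nabla^q$ is the $q$-fold difference operator for adding points. Here $E\nabla^qF\in(\mathcal H^-)^{\otimes q}$ and $E\nabla^qG\in(\mathcal H^+)^{\otimes q}$. The $q$th inner product therefore has modulus at most $\rho^q$ times the product of the norms. Apply Cauchy–Schwarz, and use the same identity for the two variances. ∎

**Proof of Lemma 6.** We may assume that the cut splits the root. The intervals it splits form a path $v_0\supset\dots\supset v_d$. For $i<d$, let $U_i$ be the child of $v_i$ off this path. Let $U_d,U_{d+1}$ be the children of $v_d$. Call $i$ left or right according to the side on which $U_i$ lies.

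Let $\mathcal J$ be the set of indices $i$ for which $U_i$ is reached. Given $\mathcal J$, the explorations inside the reached intervals are independent and have fixed laws. By conditional expectation and Jensen's inequality, we may assume that $f$ depends only on the left part of $\mathcal J$, and $g$ only on the right part.

Put $s=(1+\varepsilon)/2\le3/4$ and $I=\max\mathcal J$. Then $P(I=i)=(1-s)s^i$ for $i\le d$, and $P(I=d+1)=s^{d+1}$. So $s^i/4\le P(I=i)\le s^i$. Moreover, we can represent
$$\mathcal J=\{I\}\cup\{i<I:\zeta_i=1\},$$
where the $\zeta_i$ are independent Bernoulli variables of mean $\varepsilon/s\le2\varepsilon$, independent of $I$.

For a left index $i$, put $f_i=f(\{i\}\cup\{i'<i:i'\text{ left},\ \zeta_{i'}=1\})$. Define $g_j$ likewise for right indices. If $i$ and $j$ are the largest left and right elements of $\mathcal J$, then
$$I=\max\{i,j\},\qquad\zeta_{\min\{i,j\}}=1,\qquad fg=f_ig_j.$$
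The variables $I$, $\zeta_{\min\{i,j\}}$, $f_i$ and $g_j$ are independent. Thus
$$E|fg|\le2\varepsilon\sum_{i,j}s^{|i-j|/2}\big(s^{i/2}\|f_i\|_2\big)\big(s^{j/2}\|g_j\|_2\big).$$
The matrix $(s^{|i-j|/2})$ has operator norm at most $2/(1-\sqrt s)\le15$. Restricting to the events $I=i$ gives $\sum_is^i\|f_i\|_2^2\le4\|f\|_2^2$, and similarly for $g$. Hence $E|fg|\le120\varepsilon\|f\|_2\|g\|_2$. ∎

**Proof of Lemma 7.** Suppose that exactly $i$ terms of $\mathbf t$ precede the cut. Put
$$\omega(j)=(N/j)^\kappa,\qquad f_j=f(\{t_{i-j+1},\dots,t_i\}),\qquad g_l=g(\{t_{i+1},\dots,t_{i+l}\}).$$
The decoys ending at index $i$ give $\sum_j\omega(j)f_j^2\le\|f\|^2_{L^2(D_{\mathbf t})}$. Those starting at index $i+1$ give the corresponding bound for $g$. Since $j+l\ge2\sqrt{jl}$, we have $\omega(j+l)\le2^{-\kappa}\sqrt{\omega(j)\omega(l)}$. Cauchy–Schwarz and $N2^{-\kappa}=\varepsilon$ yield
$$\int|fg|\,dD_{\mathbf t}=\sum_{j,l}\omega(j+l)|f_jg_l|\le\varepsilon\,\|f\|_{L^2(D_{\mathbf t})}\|g\|_{L^2(D_{\mathbf t})}.\tag{13}$$

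Now let $A$ have law $Q_{\mathbf t}$, and put $F=f(A^-)$ and $G=g(A^+)$. The added trees form a Poisson collection. By Lemmas 5 and 6, $|\mathrm{Cov}(F,G)|\le120\varepsilon\|F\|_2\|G\|_2$.

Let $F_0,G_0$ be the values of $F,G$ when no tree is added. This event has probability at least $1-\varepsilon^2$. Its contribution to $EF$ has modulus at most $\min\{|F_0|,\|F\|_2\}$, and its complement contributes at most $\varepsilon\|F\|_2$. The same holds for $G$. Therefore
$$|EFG|\le|F_0G_0|+123\varepsilon\|F\|_2\|G\|_2.\tag{14}$$

If $q=1$, then $F_0G_0=0$, so $Q_{\mathbf t}$ is $123\varepsilon$-thin. In general, the set $\{t_1,\dots,t_q\}$ has $D_{\mathbf t}$-mass at least one, so $|F_0G_0|\le\int|fg|\,dD_{\mathbf t}$. Adding (13) and (14) and applying Cauchy–Schwarz proves the claim for $Q_{\mathbf t}+D_{\mathbf t}$. ∎
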